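\documentclass[11pt,fleqn]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{{\mathbb R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[A short proof of approximation in TVS]{A short proof of universal approximation between topological vector spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Zappala's universal approximation theorem for continuous maps between locally convex topological vector spaces. One explicit partition of unity and one step of linear algebra reduce it to the classical theorem in $\R^n$. No uniform continuity, extension theorem, duality or paracompactness is used. The same argument proves the non-locally convex version, on compact sets of finite topological dimension, without its paracompactness hypothesis.
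\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

In operator learning, a map between infinite dimensional spaces is commonly approximated by encoding its input in finitely many numbers, applying a neural network, and decoding the result. Universal approximation theorems for such models go back to Chen and Chen \cite{Chen-Chen}. Since many function spaces are not normable, networks with inputs or outputs in topological vector spaces (TVSs) have also been studied \cite{Ismailov,Saini}.

Zappala \cite[Theorems 3.1 and 3.3]{Zappala} proved that a continuous map $T$ between locally convex TVSs can be approximated in this way on any compact set, with a continuous encoder and a linear decoder. His proof first replaces $T$ by an average $F=\sum_i\eta_iT(x_i)$, where $\{\eta_i\}$ is a partition of unity on the compact set. The theorems of Heine--Cantor and Kat\v{e}tov then extend $F$ to a uniformly continuous map on the whole space. Two more partitions of unity provide approximate projections in the domain and the codomain, and a separate lemma removes paracompactness.

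The theorem can also be reached through linear functionals. Oliveira and Pestov \cite[Theorem 1.1]{Oli-Pes} had earlier obtained approximate factorizations with linear encoders, which imply it when combined with the classical theorem in $\R^n$. They start from the same $F$. For normed spaces they continue with an injection into Hilbert space and the theorems of Kat\v{e}tov and Hahn--Banach, and they then adapt this argument to the locally convex case. Alternatively, one can apply to $F$ the density theorem of Ismailov \cite[Theorem 2.1]{Ismailov2}, which rests on the Hahn--Banach and Stone--Weierstrass theorems. Linearity of the encoder is not part of Zappala's theorem, and we do not reprove it here.

Each of these arguments approximates $F$ a second time in order to make its domain finite dimensional, and this is where the extension and density theorems are needed. We show that this second approximation can be omitted, because $F$ already factors \emph{exactly} through a finite dimensional subspace of the domain. If the vectors $e_i$ are linearly independent, then $F(x)$ is a linear function of $\sum_i\eta_i(x)e_i$. If there are not enough independent vectors, then the domain is finite dimensional to begin with. This gives Theorem~\ref{thm:main}, which contains both Theorem~3.1 and Theorem~3.3 of \cite{Zappala}. The factorization does not involve convexity, so it also gives Theorem~\ref{thm:NLC}, which contains Theorem~4.2 of \cite{Zappala} and does not assume paracompactness.

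\section{Preliminaries}

All TVSs are real and Hausdorff, as in \cite{Zappala}. To exclude trivial cases, we take them to be nonzero and compact sets to be nonempty. We use the following basic facts from \cite[Chapter 1]{Rudin}. For every neighborhood $U$ of $0$ and every $k\geq 1$, there is a balanced open neighborhood of $0$ whose $k$-fold sum lies in $U$. In a locally convex space it can be taken to be the open unit ball of a continuous seminorm. A linear isomorphism from a $k$-dimensional subspace of a TVS onto $\R^k$ is a homeomorphism. In particular, linear maps between finite dimensional subspaces are continuous.

\begin{definition}
Fix a continuous function $\sigma:\R\longrightarrow\R$ that is not a polynomial. A \emph{neural network} is a map $f:\R^n\longrightarrow\R^m$ given by a finite sum
\[
f(u)=\sum_j\sigma(w_j\cdot u+\theta_j)\,c_j,\qquad w_j\in\R^n,\quad \theta_j\in\R,\quad c_j\in\R^m.
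\]
\end{definition}

The only approximation result that we quote is the classical one, which is also used in \cite{Zappala}. It is \cite[Theorem 3.1]{Pinkus}, applied to each coordinate.

\begin{theorem}\label{thm:classical}
Let $g:\R^n\longrightarrow\R^m$ be continuous, let $C\subset\R^n$ be compact, and let $N$ be a neighborhood of $0$ in $\R^m$. Then some neural network $f$ satisfies $g(u)-f(u)\in N$ for all $u\in C$.
\end{theorem}

Two further notions are needed only in Section~\ref{sec:NLC}. A compact space has \emph{topological dimension} at most $d$ if each of its open covers is refined by a finite open cover in which no point belongs to more than $d+1$ sets. Every TVS is \emph{completely regular}: given a closed set and a point outside it, some continuous function with values in $[0,1]$ vanishes on the set and equals $1$ at the point \cite[Theorem 8.4]{Hew-Ros}.

\section{Universal approximation in locally convex spaces}

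This section contains the proof of the main theorem. Its ingredients are classical. The weights $\eta_i$ are those of Leray and Schauder \cite{Ler-Sch}, used with seminorms as by Nagumo \cite{Nagumo} and in \cite[Lemma 3.2]{Zappala}. We truncate their denominator so that they are defined everywhere; a similar device for Banach spaces appears in \cite[Lemma 3.5]{Liu-Shen}. The average $F$ is the standard first step described in the introduction. Placing the weights on independent vectors is the Alexandroff--Kuratowski construction of a map into the nerve of a cover, see \cite[Chapter V]{Hur-Wal}. Our contribution is the observation that this map can serve as the encoder, which makes the remaining reductions of \cite{Zappala} unnecessary.

In the statement, $T$ need only be defined on $K$, while $P_X$ is defined on all of $X$.

\begin{theorem}\label{thm:main}
Let $X$ and $Y$ be locally convex TVSs, $K\subset X$ a compact set, $T:K\longrightarrow Y$ a continuous map, and $U$ a neighborhood of $0$ in $Y$. There are subspaces $E_n\subset X$ and $E_m\subset Y$ of finite dimensions $n$ and $m$, and a continuous map $P_X:X\longrightarrow E_n$, with the following property. For any linear homeomorphisms $\varphi_n:E_n\longrightarrow\R^n$ and $\varphi_m:E_m\longrightarrow\R^m$, some neural network $f_{n,m}:\R^n\longrightarrow\R^m$ satisfies
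\begin{equation}\label{eq:main}
T(x)-\varphi_m^{-1}f_{n,m}\varphi_nP_X(x)\in U\qquad\text{for all }x\in K.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: averaging.} Take a convex neighborhood $W$ of $0$ with $W+W\subset U$. For each $a\in K$, continuity of $T$ gives a continuous seminorm $p_a$ on $X$ such that $T(x)-T(a)\in W$ whenever $x\in K$ and $p_a(x-a)<2$. Finitely many of the open balls $\{x: p_a(x-a)<1\}$, with centers $x_1,\dots,x_r$, cover $K$. Define continuous maps on $X$ by
\[
h_i(x)=\max\{0,\,2-p_{x_i}(x-x_i)\},\qquad
\eta_i=\frac{h_i}{\max\{1,\,h_1+\dots+h_r\}},
\]
and $F(x)=\sum_i\eta_i(x)T(x_i)$. If $x\in K$, then some $h_i(x)$ exceeds $1$, so $\sum_i\eta_i(x)=1$. Moreover, $T(x)-T(x_i)\in W$ whenever $\eta_i(x)>0$. Since $W$ is convex,
\begin{equation}\label{eq:average}
T(x)-F(x)=\sum_i\eta_i(x)\bigl(T(x)-T(x_i)\bigr)\in W\qquad\text{for all }x\in K.
\end{equation}

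\emph{Step 2: exact factorization.} Let $E_m\subset Y$ be a nonzero finite dimensional subspace containing $T(x_1),\dots,T(x_r)$. If $X$ is finite dimensional, set $E_n=X$, $P_X=\mathrm{id}$ and $G=F$. Otherwise, choose linearly independent vectors $e_1,\dots,e_r\in X$, let $E_n$ be their span, and set
\[
P_X(x)=\sum_i\eta_i(x)e_i,\qquad G\Bigl(\sum_it_ie_i\Bigr)=\sum_it_iT(x_i).
\]
In both cases $P_X:X\longrightarrow E_n$ and $G:E_n\longrightarrow E_m$ are continuous, and $F=GP_X$.

\emph{Step 3: the network.} Apply Theorem~\ref{thm:classical} with $g=\varphi_mG\varphi_n^{-1}$, $C=\varphi_nP_X(K)$ and $N=\varphi_m(W\cap E_m)$. Since $F=GP_X$, the resulting network $f_{n,m}$ satisfies $F(x)-\varphi_m^{-1}f_{n,m}\varphi_nP_X(x)\in W$ for all $x\in K$. Adding \eqref{eq:average} gives \eqref{eq:main}.
\end{proof}

We add some comments on the construction. The encoder is given by a formula in finitely many points and seminorms of $X$, and computing it requires no evaluation of $T$. It depends on $T$ only through the choice of the seminorms $p_a$. Hence one encoder serves every member of a family of maps that is equicontinuous on $K$.

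When $X$ is infinite dimensional, the map $G$ is linear, so all of the nonlinearity can be carried by the encoder. (That unrestricted encoders may carry part of it is remarked in the introduction of \cite{Liu-Shen}.) If in addition $\sigma(t)=\max\{0,t\}$, even Theorem~\ref{thm:classical} can be dispensed with. Indeed, let $\varphi_n$ send $e_1,\dots,e_r$ to the standard basis. Since $\eta_i\geq0$, the network
\[
f_{n,m}(u)=\sum_{i=1}^r\sigma(u_i)\,\varphi_m(T(x_i))
\]
satisfies $\varphi_m^{-1}f_{n,m}\varphi_nP_X=F$ exactly.

The encoder constructed in \cite{Zappala} is close to the identity on $K$, although the theorems there do not assert this. Our proof retains this feature if the vectors $e_i$ are chosen near the points $x_i$.

\begin{proposition}\label{prop:identity}
Let $V$ be a neighborhood of $0$ in $X$. In Theorem~\ref{thm:main} one can also require that $x-P_X(x)\in V$ for all $x\in K$.
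\end{proposition}

\begin{proof}
We may assume that $X$ is infinite dimensional, since otherwise $P_X=\mathrm{id}$. Take a continuous seminorm $p$ with $\{p<3\}\subset V$, and replace each $p_a$ by $p_a+p$ in Step~1. A proper subspace of a TVS has empty interior. In Step~2 we can therefore choose the $e_i$ one after another, with $p(x_i-e_i)<1$ and $e_i\notin\operatorname{span}\{e_1,\dots,e_{i-1}\}$. If $\eta_i(x)>0$, then $p(x-x_i)<2$, and so $p(x-e_i)<3$. For $x\in K$ it follows that $p(x-P_X(x))\leq\sum_i\eta_i(x)\,p(x-e_i)<3$.
\end{proof}

\section{Universal approximation in non-locally convex spaces}\label{sec:NLC}

Steps 2 and 3 above are valid in arbitrary TVSs, so only Step~1 has to be modified. Complete regularity takes the place of the seminorms of $X$, and a bound on the number of nonzero weights takes the place of convexity in $Y$. This use of topological dimension is known, see \cite{Shuchat} and \cite[Lemma 4.1]{Zappala}. We begin with the standard construction of the weights.

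\begin{lemma}\label{lem:weights}
Let $K$ be a compact subset of a TVS $X$, and let $A_1,\dots,A_r$ be relatively open subsets of $K$ that cover it. There are continuous functions $\eta_1,\dots,\eta_r:X\longrightarrow[0,1]$ such that $\sum_i\eta_i=1$ on $K$ and $\eta_i=0$ on $K\setminus A_i$.
\end{lemma}

\begin{proof}
For each $a\in K$ choose $i(a)$ with $a\in A_{i(a)}$. The set $K\setminus A_{i(a)}$ is closed in $X$, so some continuous $b_a:X\longrightarrow[0,2]$ vanishes on it and has $b_a(a)=2$. Choose a finite set $S\subset K$ such that the open sets $\{b_a>1\}$, $a\in S$, cover $K$. Let $h_i$ be the sum of the $b_a$ with $a\in S$ and $i(a)=i$. Then $h_i=0$ on $K\setminus A_i$ and $\sum_ih_i>1$ on $K$, so we can take $\eta_i=h_i/\max\{1,\,h_1+\dots+h_r\}$.
\end{proof}

\begin{theorem}\label{thm:NLC}
Let $X$ and $Y$ be TVSs, $K\subset X$ a compact set, $T:K\longrightarrow Y$ a continuous map, and $U$ a neighborhood of $0$ in $Y$. If $K$ has finite topological dimension, or if $Y$ is locally convex, then the conclusion of Theorem~\ref{thm:main} holds.
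\end{theorem}

\begin{proof}
Take a neighborhood $W$ of $0$ with $W+W\subset U$. Suppose first that $K$ has dimension $d<\infty$, and let $B$ be a balanced open neighborhood of $0$ whose $(d+1)$-fold sum lies in $W$. The sets $\{x\in K: T(x)-T(a)\in B\}$, $a\in K$, form an open cover of $K$. Refine it by an open cover $A_1,\dots,A_r$ in which no point belongs to more than $d+1$ sets, and choose $x_i\in K$ with $T(A_i)\subset T(x_i)+B$. Let $\eta_i$ be as in Lemma~\ref{lem:weights}, and define $F=\sum_i\eta_iT(x_i)$ on $X$. For $x\in K$, the sum in \eqref{eq:average} has at most $d+1$ nonzero terms, and each lies in $B$ because $B$ is balanced. Thus \eqref{eq:average} holds.

If instead $Y$ is locally convex, let $B\subset W$ be a convex open neighborhood of $0$, and use any finite subcover in place of the refinement. The sum in \eqref{eq:average} is then a convex combination of elements of $B$, so \eqref{eq:average} holds again.

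In either case, Steps 2 and 3 of the proof of Theorem~\ref{thm:main} now apply word for word.
\end{proof}

\end{document}
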